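# A Separation Free Analysis of Orthogonal Least Squares on Dense Vandermonde Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**—The usual guarantees for Orthogonal Least Squares (OLS) degrade with the conditioning of the dictionary, and become void for closely spaced exponentials. We study OLS on Vandermonde dictionaries with $m$ rows whose nodes include the $m$-th roots of unity and densely cover an annulus around the unit circle. For every data vector $\mathbf y$ and every $K$, we prove that $O(K\ln m\,\ln^3(2/\epsilon))$ iterations leave a squared residual that exceeds that of the best fit by $K$ complex exponentials by at most $\epsilon^2\|\mathbf y\|^2$. These exponentials may be damped or not, off the grid and arbitrarily close, with arbitrary amplitudes. The guarantee concerns the signal, not its support. Orthogonal Matching Pursuit has no such property: on two close damped exponentials and for large $m$, it needs more than $m^{1/3}$ iterations to reach an accuracy that OLS reaches in $O(\ln^7m)$. Reconstruction bounds in bounded and Gaussian noise follow.

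**Index Terms**—Greedy algorithms, orthogonal least squares (OLS), spectral estimation, super-resolution, Vandermonde dictionaries

## I. INTRODUCTION

Fitting a few complex exponentials to uniformly sampled data is a basic task in radar, array processing and system identification. Given $\mathbf y\in\mathbb C^m$, one looks for a set $S\subset\mathbb C$ of $K$ nodes and for amplitudes $x_z$ such that

$$\mathbf y\approx\sum_{z\in S}x_z\,\mathbf a(z),\qquad \mathbf a(z)=[1,z,\dots,z^{m-1}]^T. \tag{1}$$

Nodes on the unit circle correspond to line spectra, or to plane waves impinging on a uniform linear array. We write $d_K(\mathbf y)$ for the infimum of the $\ell_2$ error in (1) over all choices of $K$ nodes and amplitudes.

This problem is not convex, and it is often handled by Orthogonal Least Squares (OLS) [1] or Orthogonal Matching Pursuit (OMP) [2] on a fine grid of nodes. Experiments indicate that OLS is the better choice when atoms are strongly correlated [3].

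Existing analyses do not explain this. Exact support recovery by OLS is guaranteed when the Restricted Isometry Constant (RIC) $\delta_{K+1}$ is below a threshold of order $K^{-1/2}$ [4]. Results that allow more iterations, or that only bound the residual, still depend on a RIC or on a sparse eigenvalue [5], [6]. A decay of the amplitudes relaxes such conditions [7]. In particular, Bosse [8] viewed the OLS rule as a comparison of angles between projected vectors. He showed that any $\delta_{K+1}<1$ is acceptable, provided consecutive amplitudes decrease by a factor

$$\alpha>\frac{1+\delta_K\delta_{K+1}}{\sqrt{(1-\delta_K^2)(1-\delta_{K+1}^2)}}. \tag{2}$$

Thus OLS can cope with ill-conditioning, but the price (2) diverges as the grid is refined. This raises the question of whether conditioning really limits OLS on Vandermonde dictionaries.

Studies of greedy methods devoted to the model (1) assume separated frequencies [9], [10]. Separation is avoided in [11], but for a class of kernels that excludes (1). General theory gives the rate $t^{-1/2}$ after $t$ iterations, multiplied by an $\ell_1$ norm of amplitudes [12]. This applies to the adaptive Fourier decomposition [13], which is OLS on an infinite record. Separation free results do exist for dedicated algorithms: [14] interpolates undamped signals with a number of exponentials polynomial in $K$, and [15] denoises any signal (1) at a near minimax rate through convex programming. We know of no comparable result for OLS.

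We show here that conditioning is no obstacle if the goal is to fit the signal. Suppose the nodes of the dictionary densely cover an annulus around the unit circle, in the sense of Definition 1. Then, for all $\mathbf y$, $K\ge1$ and $0<\epsilon\le1$, the residual of the unmodified OLS algorithm satisfies

$$\|\mathbf r_t\|^2\le d_K(\mathbf y)^2+\epsilon^2\|\mathbf y\|^2\quad\text{as soon as}\quad t\ge CK\ln m\,\ln^3(2/\epsilon), \tag{3}$$

where $C$ is an absolute constant. Since $K$ atoms are needed in general, this number of iterations is optimal up to the logarithmic factors. We also prove that (3) is false for OMP.

Two restrictions should be kept in mind. The selected nodes need not include those of the signal. Moreover, the dictionary must contain damped and growing atoms, even when the signal is undamped.

Section II describes the setting. Section III states the bound on the selection rule from which our guarantees follow. Section IV derives (3) and discusses decaying signals and OMP. Section V treats bounded and Gaussian noise.

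*Notations:* Throughout, $m\ge3$ and $L=K\lceil\ln m\rceil$. The letters $c,C$ denote positive absolute constants that may change from line to line. $\|\cdot\|$ is the $\ell_2$ norm and $\mathbb T$ is the unit circle. For a finite set $T\subset\mathbb C$, $\mathbf P_T$ is the orthogonal projector onto the span of $\{\mathbf a(z),z\in T\}$, and $\mathbf P_T^\perp=\mathbf I-\mathbf P_T$.

## II. THE OLS ALGORITHM ON VANDERMONDE DICTIONARIES

The dictionary consists of the atoms $\mathbf a(z)$, $z\in\mathcal Z$, where $\mathcal Z\subset\mathbb C$ is a finite set of $N$ nodes.

**Definition 1.** *The set $\mathcal Z$ is dense if it contains the $m$-th roots of unity, and if every closed disc of radius $m^{-2}$ centered in the annulus $1/2\le|z|\le2$ contains at least $m$ of its points.*

A square lattice of step $m^{-5/2}/2$ in the disc $|z|\le3$, together with the roots of unity, is dense. It has $N=O(m^5)$ points, so that OLS runs in polynomial time. We have not tried to minimize $N$. Any finite superset of a dense set is dense.

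For $T\subset\mathcal Z$ with $|T|<m$ and a vector $\mathbf r$ with $\mathbf P_T\mathbf r=\mathbf 0$, let

$$s(T,\mathbf r)=\max_{z\in\mathcal Z\setminus T}\frac{|\langle\mathbf a(z),\mathbf r\rangle|}{\|\mathbf P_T^\perp\mathbf a(z)\|}. \tag{4}$$

The denominators are nonzero, since any $m$ distinct atoms are independent.

OLS starts from $T_0=\emptyset$. Given $T_t$, it computes $\mathbf r_t=\mathbf P_{T_t}^\perp\mathbf y$ and appends to $T_t$ a node achieving $s(T_t,\mathbf r_t)$, with ties broken arbitrarily. Hence

$$\|\mathbf r_{t+1}\|^2=\|\mathbf r_t\|^2-s(T_t,\mathbf r_t)^2. \tag{5}$$

When no atom can reduce the residual, the algorithm halts and the iterates are kept constant. OMP is obtained by replacing the denominator in (4) by $\|\mathbf a(z)\|$.

## III. A SEPARATION FREE BOUND ON THE OLS SELECTION RULE

The following result compares the gain of one OLS iteration with the gain offered by any $K$ additional exponentials.

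**Theorem 1.** *Let $\mathcal Z$ be dense, let $T\subset\mathcal Z$ have $t<m$ elements, and let $\mathbf P_T\mathbf r=\mathbf 0$. For every set $S$ of $K\ge1$ complex numbers,*

$$\|\mathbf P_{T\cup S}\,\mathbf r\|^2\le M_t\,s(T,\mathbf r)^2,\qquad M_t=C_0\,L^{1/3}(L+t)^{2/3}, \tag{6}$$

*where $C_0\ge1$ is an absolute constant.*

*Proof.* The proof is given in Appendix A. □

Equation (6) is a lower bound on the best cosine between the residual and a projected atom. The corresponding bound of [8, Lemma 1] only uses the atoms of $S$, as does the submodularity ratio of [6]. Such a bound must depend on the separation. Indeed, when two nodes merge, the component of the second atom orthogonal to the first becomes orthogonal to both. In (6), the other atoms of the dictionary take over.

The essential point is that $M_t$ grows sublinearly in $t$. Treating the residual merely as a sum of $t+K$ exponentials would give linear growth, and hence only a polynomial rate of convergence. Our proof uses the fact that, for any $T$, all projected atoms are described by the same two polynomials. Where $T$ is not too dense, these two polynomials behave as independent functions. Where $T$ is dense, the denominators in (4) are small, and OLS benefits from them.

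The closest earlier inequality we know is Pekarskii's Bernstein inequality for rational functions [16]. By duality, it corresponds to $T=\emptyset$ and an infinite record. Like Dyn'kin's treatment of such inequalities [17], our proof uses almost analytic extensions.

## IV. APPROXIMATION GUARANTEES

Theorem 1 is turned into a convergence result by the standard recursion, as used for instance in [6].

**Theorem 2.** *Let $\mathcal Z$ be dense, $\mathbf y\in\mathbb C^m$, $K\ge1$ and $\eta\ge d_K(\mathbf y)$. Let $\Delta_t=\max(\|\mathbf r_t\|^2-\eta^2,0)$. For all $0\le t'\le t$, OLS satisfies*

$$\Delta_t\le\Delta_{t'}\exp\left(-c\left[(1+t/L)^{1/3}-(1+t'/L)^{1/3}\right]\right). \tag{7}$$

*In particular, (3) holds for every $0<\epsilon\le1$.*

*Proof.* Suppose $\Delta_j>0$, so that $j<m$. For any set $S$ of $K$ nodes,

$$\|\mathbf P_{T_j\cup S}\,\mathbf r_j\|^2=\|\mathbf r_j\|^2-\|\mathbf P_{T_j\cup S}^\perp\mathbf y\|^2\ge\|\mathbf r_j\|^2-\|\mathbf P_S^\perp\mathbf y\|^2.$$

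Taking the supremum over $S$ in (6) gives $s(T_j,\mathbf r_j)^2\ge\Delta_j/M_j$. By (5), $\Delta_{j+1}\le\Delta_je^{-1/M_j}$, and this also holds when $\Delta_j=0$. Now

$$\sum_{j=t'}^{t-1}\frac1{M_j}\ge\int_{t'}^t\frac{du}{C_0L^{1/3}(L+u)^{2/3}},$$

which gives (7) with $c=3/C_0$. Taking $t'=0$ and $\eta=d_K(\mathbf y)$ gives (3). □

For a noise free sum of $K$ exponentials, $d_K(\mathbf y)=0$. The relative error then decreases faster than any power of $t/L$, uniformly in the nodes and the amplitudes.

### A. Decaying signals

OLS does not use $K$, so Theorem 2 holds for all $K$ at once. The algorithm therefore adapts to the decay of the signal.

**Corollary 1.** *Let $\mathcal Z$ be dense.*

*(a) Let $\beta>0$. If $d_k(\mathbf y)\le B(k+1)^{-\beta}$ for all $k\ge0$, where $d_0(\mathbf y)=\|\mathbf y\|$, then $\|\mathbf r_t\|\le C_\beta B\,(\ln m/t)^\beta$ for all $t\ge1$.*

*(b) Let $\alpha>1$ and $0<\epsilon\le1$. If $\mathbf y=\sum_{i\ge1}x_i\,\mathbf a(z_i)/\|\mathbf a(z_i)\|$ with $|x_{i+1}|\le|x_i|/\alpha$, then $\|\mathbf r_t\|\le\epsilon|x_1|$ for all $t\ge C_\alpha\ln m\,\ln^4(2/\epsilon)$.*

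*The constants depend only on $\beta$ and $\alpha$, respectively.*

*Proof.* (a) Let $t_j=A2^j\lceil\ln m\rceil$ with $A$ an integer. Apply (7) with $K=2^j$, $t=t_j$ and $t'=t_{j-1}$. The bracket equals $(1+A)^{1/3}-(1+A/2)^{1/3}$. For $A$ large enough in terms of $\beta$,

$$\|\mathbf r_{t_j}\|^2\le B^24^{-\beta j}+\tfrac12\,4^{-\beta}\|\mathbf r_{t_{j-1}}\|^2.$$

By induction, $\|\mathbf r_{t_j}\|^2\le2B^24^{-\beta j}$. The monotonicity of $\|\mathbf r_t\|$ gives the claim.

(b) We have $d_k(\mathbf y)\le|x_1|\alpha^{1-k}/(\alpha-1)$ for $k\ge0$. Apply (3) with accuracy $\epsilon(\alpha-1)/(2\alpha)$, and with the least $K$ such that $\alpha^{1-K}/(\alpha-1)\le\epsilon/2$. □

By (a), OLS attains every polynomial rate that the best fits attain, up to a factor $\ln m$ in the number of atoms. In (b), any fixed $\alpha>1$ is useful, however fine the grid is. This contrasts with (2), although (2) ensures the stronger property of exact support recovery.

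### B. Comparison with OMP

The normalization in (4) cannot be dispensed with.

**Theorem 3.** *Let $m$ exceed an absolute constant, and let $\mathcal Z$ be any finite set containing the $m$-th roots of unity. Let $\mathbf y=\mathbf a(z_1)+\mathbf a(z_2)$ with $|z_1|,|z_2|\le1/2$ and $|z_1-z_2|=1/m$. Then the residual of OMP satisfies*

$$\|\mathbf r_t\|\ge\exp(-C\ln^2m)\quad\text{for all }t\le m^{1/3}. \tag{8}$$

*Proof.* The proof is given in Appendix B. □

This holds even when $\mathcal Z$ is dense and contains $z_1$ and $z_2$. On such a dictionary, Theorem 2 shows that OLS passes below the level (8) within $O(\ln^7m)$ iterations.

## V. SIGNAL RECOVERY IN PRESENCE OF NOISE

In this section, $\mathcal Z$ is dense and $\mathbf f$ is a sum of $K$ exponentials with an arbitrary node set $S\subset\mathbb C$.

### A. Bounded noise case

Consider $\mathbf y=\mathbf M\mathbf f+\mathbf n$, where $\mathbf M$ may be the identity, a whitening filter or a compression matrix. We run $t$ iterations of OLS on the atoms $\mathbf M\mathbf a(z)$, $z\in\mathcal Z$. From the resulting least squares amplitudes $\hat x_z$, we form $\hat{\mathbf f}=\sum\hat x_z\mathbf a(z)$.

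**Theorem 4.** *Let $0\le\delta<1$, $\kappa=(1+\delta)/(1-\delta)$, $0<\epsilon\le1$ and $t\ge C\kappa^3L\ln^3(2/\epsilon)$. Assume that*

$$(1-\delta)\|\mathbf v\|^2\le\|\mathbf M\mathbf v\|^2\le(1+\delta)\|\mathbf v\|^2 \tag{9}$$

*for every sum $\mathbf v$ of at most $t+K$ exponentials with nodes in $\mathcal Z\cup S$. Then*

$$\|\hat{\mathbf f}-\mathbf f\|\le\frac{2\|\mathbf n\|+\epsilon\|\mathbf y\|}{\sqrt{1-\delta}}.$$

*Proof.* The proof is given in Appendix C. □

Condition (9) is the dictionary adapted isometry property of [18]. It compares $\mathbf M\mathbf v$ with the signal $\mathbf v$ rather than with its amplitudes, so it imposes no separation. For fixed $S$ and $\delta>0$, a Gaussian matrix with $O((t+K)\ln(N+K))$ rows satisfies it with high probability [18]. The greedy method of [19] works under such a condition but requires a near optimal sparse projection as a subroutine. Theorem 4 needs none.

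### B. Gaussian noise case

Let $\mathbf y=\mathbf f+\mathbf n$ with $\mathbf n\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$. As in [8], we stop when the selection criterion falls below a threshold, here

$$s(T_t,\mathbf r_t)^2<12\,\sigma^2\ln N. \tag{10}$$

The estimate is $\hat{\mathbf f}=\mathbf P_{T_t}\mathbf y$. Neither $K$ nor the signal energy has to be known.

**Theorem 5.** *Let $t_*=L\ln^3\left(3+\|\mathbf f\|^2/(K\sigma^2)\right)$. With probability at least $1-2N^{-2K}$, OLS with the rule (10) stops after at most $Ct_*$ iterations, and*

$$\|\hat{\mathbf f}-\mathbf f\|^2\le C\sigma^2t_*\ln N.$$

*Proof.* The proof is given in Appendix D. □

Least squares with known nodes has mean squared error $K\sigma^2$ when $K\le m$. OLS is thus within logarithmic factors of this oracle, at any separation. Unlike the bound of [15], ours depends logarithmically on the signal to noise ratio. On the other hand, our estimate is itself a short sum of exponentials.

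## VI. CONCLUSION

On dense Vandermonde dictionaries, OLS competes with the best fit by $K$ exponentials after a number of iterations that is linear in $K$ up to logarithms. No separation, decay or isometry assumption is needed, and OMP does not share this property. We do not know whether the factor $\ln m$ and the exponent 3 in (3) are necessary. The case of dictionaries restricted to the unit circle also remains open.

## APPENDIX A
## PROOF OF THEOREM 1

Integrals and norms on $\mathbb T$ refer to $d\theta/2\pi$, and $\|\cdot\|_\Omega$ is the $L^2$ norm on a subset $\Omega$. For an arc $I$, $|I|$ is its angular length and $3I$ is the concentric arc of triple length. We write $s=s(T,\mathbf r)$.

### A. Polynomial model

To $\mathbf v\in\mathbb C^m$ we associate $v(z)=\mathbf v^H\mathbf a(z)$. This is an antilinear isometry onto the polynomials of degree less than $m$ in $L^2(\mathbb T)$. Let $p(z)=\prod_{w\in T}(z-w)$ and $n=m-t\ge1$. The range of $\mathbf P_T^\perp$ becomes

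$$\mathcal H=\{pq:\deg q<n\},$$

and $\mathbf P_T^\perp\mathbf a(w)$ becomes the reproducing kernel $k(\cdot,w)$ of $\mathcal H$. Thus $r\in\mathcal H$ and

$$|r(w)|\le s\sqrt{k(w,w)},\qquad w\in\mathcal Z, \tag{11}$$

where both sides vanish on $T$.

In this appendix, $f$ is the polynomial associated with $\mathbf P_{T\cup S}\mathbf r$, and we may assume $f\ne0$. It is a combination of the $k(\cdot,w)$, $w\in S$, and $\langle r,f\rangle=\|f\|^2$. It therefore suffices to prove

$$|\langle r,f\rangle|\le CL^{1/6}(L+t)^{1/3}s\,\|f\|. \tag{12}$$

Define two measures on $\mathbb T$ by $\mu(\Omega)=\int_\Omega m$ and $\lambda(\Omega)=\int_\Omega k(z,z)$. Since $k(z,z)\le m$ on $\mathbb T$ and $\dim\mathcal H=m-t$,

$$\lambda\le\mu,\qquad\mu(\mathbb T)-\lambda(\mathbb T)=t. \tag{13}$$

Let $\varphi$ be the orthonormal polynomial of degree $n$ for the weight $|p|^2$, and let $\varphi^*(z)=z^n\overline{\varphi(1/\bar z)}$. We use three classical facts [20, Ch. XI].

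- The zeros of $\varphi$ lie in the open unit disc, so $\Theta=\varphi/\varphi^*$ is a Blaschke product of degree $n$.
- Both $\varphi$ and $\varphi^*$ are orthogonal to $z,\dots,z^{n-1}$ for the weight $|p|^2$.
- The reproducing kernel of the polynomials of degree less than $n$ for this weight is given by the Christoffel–Darboux formula

$$k_0(z,w)=\frac{\varphi^*(z)\overline{\varphi^*(w)}-\varphi(z)\overline{\varphi(w)}}{1-\bar wz}. \tag{14}$$

We have $k(z,w)=p(z)\overline{p(w)}k_0(z,w)$. Let $\mathcal N$ be the span of $p\varphi^*$ and $p\varphi$. It is a two-dimensional space of polynomials of degree at most $m$.

### B. Test functions controlled by the selection rule

**Lemma 1.** *The following bounds hold.*

*(a) $\|r\|\le\sqrt m\,s$.*

*(b) $\|r\|_\Omega^2\le Cs^2(1+\lambda(\Omega))$ for every measurable $\Omega\subset\mathbb T$.*

*(c) If $e\in\mathcal N$ and $3m^{-3/2}\le\big|\ln|\zeta|\big|\le1/100$, then*

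$$\left|\left\langle r,\frac e{z-\zeta}\right\rangle\right|\le3s\left\|\frac e{z-\zeta}\right\|.$$

*Proof.* (a) The quantity $\|r\|^2$ is the mean of $|r|^2$ over the $m$-th roots of unity, where (11) applies.

(b) For $z\in\mathbb T$, choose $w\in\mathcal Z$ with $|z-w|\le m^{-2}$. Then $\|\mathbf a(z)-\mathbf a(w)\|\le Cm^{-1/2}$. By (11) and (a), $|r(z)|\le s\sqrt{k(z,z)}+Cs$. Square and integrate.

(c) Put $g_w=e/(1-\bar wz)$. First let $w'\in\mathcal Z\setminus T$ with $|w'|\ne1$. An element of $\mathcal H$ vanishing at $w'$ has the form $(z-w')pq$ with $\deg q\le n-2$, and

$$\langle(z-w')pq,\,g_{w'}\rangle=\langle zpq,e\rangle=0.$$

The projection of $g_{w'}$ onto $\mathcal H$ is therefore a multiple of $k(\cdot,w')$. By (11), $|\langle r,g_{w'}\rangle|\le s\|g_{w'}\|$.

Now let $w=1/\bar\zeta$, so that $e/(z-\zeta)$ is a multiple of $g_w$. The distance from $w$ to $\mathbb T$ is at least $2m^{-3/2}$. Since $\mathcal Z$ is dense and $t<m$, some $w'\in\mathcal Z\setminus T$ satisfies $|w-w'|\le m^{-2}$. On $\mathbb T$,

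$$|g_w-g_{w'}|=|g_w|\frac{|w-w'|}{|z-w'|}\le m^{-1/2}|g_w|.$$

Hence $|\langle r,g_w\rangle|\le(2s+m^{-1/2}\|r\|)\|g_w\|\le3s\|g_w\|$. □

**Lemma 2.** *Let $J$ be an arc of length $h\in[1/m,1/100]$. There is a basis $e_0,e_1$ of $\mathcal N$ such that, for $i=0,1$:*

*(a) $|e_0e_1'-e_1e_0'|=k(z,z)$ on $\mathbb T$;*

*(b) $\|e_i\|_J\le C\sqrt h$ and $\|e_i'\|_J\le Cm\sqrt h$;*

*(c) $|\langle r,e_ig\rangle|\le Cs\sqrt h$ for every smooth $g$ supported in $3J$ with $|\partial_\theta^jg|\le h^{-j}$, $j=0,1,2$.*

*Proof.* Let $x$ be the center of $J$, $w=(1-h)x$ and $b=\Theta(w)$, so that $|b|<1$. Put

$$e_0=\frac{p(\varphi^*-\bar b\varphi)}{\sqrt{1-|b|^2}},\qquad e_1=\frac{p(\varphi-b\varphi^*)}{\sqrt{1-|b|^2}}.$$

(a) This change of basis has determinant one. The Wronskian of $e_0,e_1$ thus has modulus $|p\varphi^*|^2|\Theta'|$. Letting the two variables in (14) merge on $\mathbb T$ shows that this equals $k(z,z)$.

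(b) We have $|e_0|=|e_1|$ on $\mathbb T$. By (14), the identity $\|p\,k_0(\cdot,w)\|^2=k_0(w,w)$ gives

$$\left\|\frac{e_i}{z-w}\right\|^2=\frac1{1-|w|^2}\le\frac1h. \tag{15}$$

Since $|z-w|\le2h$ on $J$, the first bound follows.

For the second, let $D(z)=\sum_{0\le j<\ell}(\bar wz)^j$ with $\ell=\lceil1/h\rceil\le m$. As $|w|^\ell\le1/2$, we have $|D|\le2/|z-w|$ and $|D'|\le C/h^2$ on $\mathbb T$, and $|D|\ge c/h$ on $J$. The polynomial $e_iD$ has degree at most $2m$, so $\|(e_iD)'\|\le2m\|e_iD\|\le4m/\sqrt h$. From $e_i'D=(e_iD)'-e_iD'$ we obtain

$$\|e_i'\|_J\le C(m\sqrt h+h^{-1/2})\le Cm\sqrt h.$$

(c) Fix a smooth function $\omega$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. For $\zeta=\exp(y+\mathrm i\theta)$, set

$$\tilde g(\zeta)=\big(g(\theta)-\mathrm iy\,\partial_\theta g(\theta)\big)\,\omega(y/h).$$

This function extends $g$. It is supported in a region of area at most $Ch^2$ that lies within distance $Ch$ of $w$. Since $(\partial_y+\mathrm i\partial_\theta)(g-\mathrm iy\partial_\theta g)=y\,\partial_\theta^2g$, we have $|\bar\partial\tilde g|\le C|y|/h^2$. The Cauchy–Pompeiu formula gives, on $\mathbb T$,

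$$e_ig=\frac1\pi\int\bar\partial\tilde g(\zeta)\,\frac{e_i}{z-\zeta}\,dA(\zeta).$$

For $\zeta$ in the region and $z\in\mathbb T$, we have $|z-w|\le C(h/|y|)|z-\zeta|$. By (15), the $L^2(\mathbb T)$ norm of the integrand is therefore at most $Ch^{-3/2}$.

Take the inner product with $r$. By Lemma 1(c), the part $|y|\ge3m^{-3/2}$ contributes at most $Cs\sqrt h$. The remaining part has area at most $Chm^{-3/2}\le Ch^2m^{-1/2}$. By Lemma 1(a), it contributes at most $Cs\sqrt h$ as well. □

### C. A covering adapted to $f$

By (14), $f=\xi_0\,p\varphi^*+\xi_1\,p\varphi$, where $\xi_0$ and $\xi_1$ are rational functions with a common denominator. The numerators and the denominator have degree at most $K$. We can thus write

$$(\xi_0,\xi_1)=v\,(\mathbf c_0+\mathbf c_1R), \tag{16}$$

where $\mathbf c_0,\mathbf c_1\in\mathbb C^2$ are constant, $v\not\equiv0$, $R$ is nonconstant, and $v,R$ are rational of degree at most $K$. Indeed, take for $v$ a nonzero component, and for $R$ the ratio of the other component to $v$. If this ratio is constant, take $R=z$ and $\mathbf c_1=\mathbf 0$ instead. A change of basis of $\mathcal N$ only modifies $\mathbf c_0$ and $\mathbf c_1$.

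List the finite zeros and poles of $v$ and of $R'$, with multiplicity, as $b_1,\dots,b_Q$, where $Q\le6K$. For $z=\exp(\mathrm i\theta)$, let

$$\Lambda(\theta)=\sum_{j=1}^Q\frac1{|z-b_j|},\qquad\varrho(\theta)=\max\left(\frac1m,\frac1{1+\Lambda(\theta)}\right).$$

Logarithmic differentiation gives

$$|v'/v|\le\Lambda,\qquad|v''/v|\le2\Lambda^2,\qquad|R''/R'|\le\Lambda. \tag{17}$$

The function $\varrho$ is 1-Lipschitz, because $|\partial_\theta\Lambda|\le\Lambda^2$. The Whitney construction [21, Sec. 1.4] then provides a cover of $\mathbb T$ by closed arcs $I$ with centers $\theta_I$, lengths $|I|=\varrho(\theta_I)/100$ and overlap at most $C$. It also provides a smooth partition of unity $(\psi_I)$, with $\psi_I$ supported in $I$ and $|\partial_\theta^j\psi_I|\le C|I|^{-j}$ for $j\le2$. The number of arcs is at most

$$C\int\frac1\varrho\le C+C\sum_{j=1}^Q\int\min\left(m,\frac1{|z-b_j|}\right)\le CL. \tag{18}$$

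### D. Estimate on one arc

Let $F=|f|+|f'|/m$, so that $\|F\|\le2\|f\|$. For an arc $J$, define

$$\gamma(J)=\inf\{\lambda(J\setminus J'):\ J'\subset J\text{ is an arc},\ |J'|\le|J|/2\}.$$

**Lemma 3.** *There is an absolute constant $C_1\ge1$ such that, for every arc $I$ of the cover and every arc $J\subset I$ with $\gamma(J)\ge C_1$,*

$$|\langle r,\psi_If\rangle|\le Cs\left(\frac{\mu(J)}{\gamma(J)}+\sqrt{1+\lambda(I\setminus J)}\right)\|F\|_I.$$

*Proof.* Let $h=|J|$ and let $x$ be the center of $J$. Since $\mu(J)\ge\gamma(J)\ge1$, we have $1/m\le h\le|I|\le1/100$. In particular $\varrho(\theta_I)>1/m$, so $1/(1+\Lambda(\theta_I))=100|I|$. As $1/(1+\Lambda)$ is 1-Lipschitz, it follows that $\Lambda\le1/(50h)$ on $3J\subset3I$.

Write $f=u_0e_0+u_1e_1$ in the basis of Lemma 2, with coefficients obtained from (16). The vector $\mathbf u=(u_0,u_1)$ has the form

$$\mathbf u=\frac v{v(x)}(\mathbf d_0+\mathbf d_1\phi),\qquad\phi=\frac{R-R(x)}{hR'(x)},$$

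with constant vectors $\mathbf d_0,\mathbf d_1$. By (17), both $v/v(x)$ and $h\phi'$ are within $1/20$ of one on $3J$. Let $|\cdot|$ denote the Euclidean norm on $\mathbb C^2$, and put $U=|\mathbf d_0|+|\mathbf d_1|$. Using (17) again,

$$|\mathbf u^{(j)}|\le CUh^{-j}\quad\text{on }3J,\qquad j=0,1,2. \tag{19}$$

We claim that $|\mathbf u|\ge cU$ on $J$ outside an arc of length at most $h/2$.

- If $|\mathbf d_1|\le|\mathbf d_0|$, this holds on all of $J$, because $|\phi|\le0.6$ there.
- If $|\mathbf d_1|>|\mathbf d_0|$, take two points of $J$ at angular distance at least $h/2$. The values of $\phi$ at these points differ by at least $1/4$, so those of $\mathbf d_0+\mathbf d_1\phi$ differ by more than $U/8$. The subset of $J$ where $|\mathbf d_0+\mathbf d_1\phi|\le U/16$ thus has diameter at most $h/2$.

Consequently,

$$\int_Jk(z,z)\,|\mathbf u|\ge cU\gamma(J). \tag{20}$$

Next, let $\mathbf e=(e_0,e_1)$ and consider the two equations

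$$u_0e_0+u_1e_1=f,\qquad u_0e_0'+u_1e_1'=f'-u_0'e_0-u_1'e_1.$$

Cramer's rule and Lemma 2(a) give

$$k(z,z)\,|\mathbf u|\le|\mathbf e'||f|+|\mathbf e||f'|+|\mathbf e|^2|\mathbf u'|.$$

Integrate over $J$, and use the Cauchy–Schwarz inequality, Lemma 2(b), (19) and (20). This yields

$$cU\gamma(J)\le Cm\sqrt h\,\|F\|_J+CU.$$

If $C_1$ is large enough, the last term is absorbed by the left-hand side, and

$$U\sqrt h\le C\,\frac{\mu(J)}{\gamma(J)}\,\|F\|_J. \tag{21}$$

Finally, let $\chi$ be a smooth function supported in $3J$, equal to one on $J$, with $|\partial_\theta^j\chi|\le Ch^{-j}$ for $j\le2$. By (19), Lemma 2(c) applies to $g=\psi_I\chi u_i/(CU)$. Hence

$$|\langle r,\psi_I\chi f\rangle|\le CsU\sqrt h.$$

The function $\psi_I(1-\chi)f$ vanishes outside $I\setminus J$, so Lemma 1(b) gives

$$|\langle r,\psi_I(1-\chi)f\rangle|\le Cs\sqrt{1+\lambda(I\setminus J)}\,\|f\|_I.$$

Adding these two bounds and using (21) proves the lemma. □

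### E. Summation

Let $t_I=\mu(I)-\lambda(I)\ge0$. We show that every arc of the cover satisfies

$$|\langle r,\psi_If\rangle|\le Cs\,(1+t_I)^{1/3}\|F\|_I. \tag{22}$$

Put $A=4C_1$. There are three cases.

*Case 1: $\mu(I)\le A$.* Then $\lambda(I)\le A$, and (22) follows from Lemma 1(b).

*Case 2: $\mu(I)>A$ and $t_I\le\mu(I)/4$.* Then $\gamma(I)\ge\mu(I)/2-t_I\ge\mu(I)/4\ge C_1$. Lemma 3 with $J=I$ gives (22).

*Case 3: $t_I>\mu(I)/4$.* Among the closed subarcs of $I$, single points included, choose $J$ minimizing

$$\lambda(I\setminus J)+A\,\mu(J)^{2/3}.$$

Comparison with $I$ itself gives

$$\lambda(I\setminus J)\le A\mu(I)^{2/3}\le Ct_I^{2/3}.$$

If $J$ is a point, (22) follows from Lemma 1(b). Otherwise, comparison with a point gives $\mu(J)\ge\lambda(J)\ge A\mu(J)^{2/3}$, so $\mu(J)\ge1$. Comparison with the subarcs of $J$ of at most half its length gives

$$\gamma(J)\ge A(1-2^{-2/3})\mu(J)^{2/3}\ge C_1\mu(J)^{2/3}\ge C_1.$$

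Lemma 3 thus applies, with $\mu(J)/\gamma(J)\le\mu(J)^{1/3}\le(4t_I)^{1/3}$. This proves (22).

By (13) and the bounded overlap, $\sum_It_I\le Ct$ and $\sum_I\|F\|_I^2\le C\|f\|^2$. Hölder's inequality and (18) give

$$\sum_I(1+t_I)^{2/3}\le CL^{1/3}(L+t)^{2/3}.$$

Summing (22) over $I$ with the Cauchy–Schwarz inequality yields (12). □

## APPENDIX B
## PROOF OF THEOREM 3

Let $\tau=\lfloor m^{1/3}\rfloor$, and let $T$ be the set of nodes selected by OMP after $t\le\tau$ iterations. Write $\hat{\mathbf a}(w)=\mathbf a(w)/\|\mathbf a(w)\|$.

The normalized atoms at the roots of unity form an orthonormal basis. Each selected node $w$ therefore satisfies $|\langle\hat{\mathbf a}(w),\mathbf r\rangle|\ge m^{-1/2}\|\mathbf r\|$, where $\mathbf r\ne\mathbf 0$ is the current residual. Hence $\hat{\mathbf a}(w)$ is at distance at least $m^{-1/2}$ from the span of the atoms selected before it. This has two consequences.

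First, let $\ell\ge2$ and suppose that $\nu\ge1$ selected nodes satisfy $|w|\le1-1/\ell$. The Gram determinant of their normalized atoms is at least $m^{-\nu}$. Deleting the first $j$ coordinates of such an atom leaves a norm at most $e^{-j/\ell}$. The $(j+1)$-th singular value of the matrix they form is thus at most $\sqrt\nu\,e^{-j/\ell}$. It follows that $m^{-\nu}\le\nu^\nu e^{-\nu(\nu-1)/\ell}$, so

$$\nu\le1+2\ell\ln m.$$

Applying this with $\ell=4$, and summing over the powers of two up to $m$, we obtain

$$\#\{w\in T:|w|\le3/4\}\le C\ln m,\qquad\sum_{w\in T,\ |w|\le1}(1-|w|)\le C\ln^2m. \tag{23}$$

Second, $\hat{\mathbf a}$ is $C$-Lipschitz on the disc $|w|\le3/4$. The selected nodes in this disc are therefore at least $cm^{-1/2}$ apart. For large $m$, the two open discs of radius $1/(2m)$ around $z_1$ and $z_2$ cannot both meet $T$. By symmetry, we assume that $z_1$ is at distance at least $1/(2m)$ from $T'=T\cup\{z_2\}$.

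We now construct a polynomial that vanishes on $T'$ and is not too small at $z_1$. Let $\rho=1-1/\tau$, $D=\lfloor\tau^2/2\rfloor$ and $G(u)=(1-(\rho u)^D)/(1-\rho u)$. Define

$$q_w(z)=\begin{cases}(z-w)\,G(\bar wz),&|w|\le1,\\(1-z/w)\,G(z/w),&|w|>1,\end{cases}\qquad q=\prod_{w\in T'}q_w.$$

Then $\deg q\le(\tau+1)D<m$. For $|u|\le1$ we have $|1-u|/|1-\rho u|\le2/(1+\rho)$, and $\rho^D\le1/\tau$ for large $m$. Thus $|q_w|\le1+C/\tau$ on $\mathbb T$, and $\|q\|\le C$.

Since $|z_1|\le1/2$, we have $|q_w(z_1)|\ge1-C/\tau$ for $|w|>1$, and

$$|q_w(z_1)|\ge(1-C/\tau)\left|\frac{z_1-w}{1-\bar wz_1}\right|\quad\text{for }|w|\le1.$$

The last modulus is at least $c/m$ for every such $w\in T'$. It is at least $\exp(-C(1-|w|))$ when $3/4\le|w|\le1$. By (23), $|q(z_1)|\ge\exp(-C\ln^2m)$.

The vector $\mathbf q$ defined by $\mathbf q^H\mathbf a(z)=q(z)$ is orthogonal to the atoms indexed by $T'$. Hence

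$$|q(z_1)|=|\mathbf q^H\mathbf y|=|\mathbf q^H\mathbf r_t|\le C\|\mathbf r_t\|,$$

which proves (8). □

## APPENDIX C
## PROOF OF THEOREM 4

Let $T$ be the selected set after $j<t$ iterations. Let $\mathbf Q$ be the projector onto the orthogonal complement of $\{\mathbf M\mathbf a(z),z\in T\}$. Let $\mathbf r=\mathbf Q\mathbf y$ be the residual and $\tilde s$ the maximum of the OLS criterion. If $|T|=m$, then $\mathbf Q\mathbf M\mathbf f=\mathbf 0$ and $\|\mathbf r\|\le\|\mathbf n\|$ already holds. We therefore assume $|T|<m$.

For every $\mathbf w$ with $\mathbf P_T\mathbf w=\mathbf 0$, Theorem 1 gives

$$|\langle\mathbf w,\mathbf P_T^\perp\mathbf f\rangle|\le\|\mathbf P_{T\cup S}\mathbf w\|\,\|\mathbf P_T^\perp\mathbf f\|\le\sqrt{M_j}\,\|\mathbf P_T^\perp\mathbf f\|\,s(T,\mathbf w).$$

By duality between the $\ell_\infty$ and $\ell_1$ norms, there are coefficients $c_z$, $z\in\mathcal Z\setminus T$, such that

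$$\mathbf P_T^\perp\mathbf f=\sum_zc_z\mathbf P_T^\perp\mathbf a(z),\qquad\sum_z|c_z|\,\|\mathbf P_T^\perp\mathbf a(z)\|\le\sqrt{M_j}\,\|\mathbf P_T^\perp\mathbf f\|.$$

Since $\mathbf Q\mathbf M\mathbf P_T=\mathbf 0$, we get $\mathbf Q\mathbf M\mathbf f=\sum_zc_z\mathbf Q\mathbf M\mathbf a(z)$.

Let $\mathbf v$ be either $\mathbf f$ or an atom $\mathbf a(z)$. Minimizing (9) over the translates of $\mathbf v$ by the range of $\mathbf P_T$ gives

$$(1-\delta)\|\mathbf P_T^\perp\mathbf v\|^2\le\|\mathbf Q\mathbf M\mathbf v\|^2\le(1+\delta)\|\mathbf P_T^\perp\mathbf v\|^2.$$

With $\mathbf g=\mathbf Q\mathbf M\mathbf f$, it follows that $|\langle\mathbf r,\mathbf g\rangle|\le\tilde s\sqrt{\kappa M_j}\,\|\mathbf g\|$. Since $\mathbf r-\mathbf g=\mathbf Q\mathbf n$,

$$\|\mathbf r\|^2-\|\mathbf n\|^2\le2|\langle\mathbf r,\mathbf g\rangle|-\|\mathbf g\|^2\le\kappa M_j\,\tilde s^2.$$

The recursion in the proof of Theorem 2 now applies with $\eta=\|\mathbf n\|$ and with $\kappa M_j$ in place of $M_j$. It gives $\|\mathbf r_t\|\le\|\mathbf n\|+\epsilon\|\mathbf y\|$. Finally, $\mathbf M(\hat{\mathbf f}-\mathbf f)=\mathbf n-\mathbf r_t$, and (9) concludes the proof. □

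## APPENDIX D
## PROOF OF THEOREM 5

For a fixed orthogonal projector $\mathbf P$ of rank at most $d$, the Chernoff bound gives $\Pr(\|\mathbf P\mathbf n\|^2>\sigma^2u)\le2^de^{-u/2}$. Let $\nu=6\sigma^2\ln N$. By a union bound, the event

$$\|\mathbf P_{T\cup S}\,\mathbf n\|^2\le\nu\,(|T|+K)\quad\text{for all }T\subset\mathcal Z \tag{24}$$

fails with probability at most $\sum_{j\ge0}N^j(2N^{-3})^{j+K}\le2N^{-2K}$. We work on this event, which accounts for the dependence of the selected set on the noise.

Apply Theorem 2, for OLS run without the rule (10), with $\eta=\|\mathbf P_S^\perp\mathbf y\|\le\|\mathbf n\|$. Then

$$\Delta_0=\|\mathbf P_S\mathbf y\|^2\le2\|\mathbf f\|^2+2\nu K.$$

Hence $\|\mathbf r_{t_0}\|^2\le\|\mathbf n\|^2+\nu K$ for some integer $t_0\le Ct_*$.

Let $t$ be the stopping index under (10). Each executed iteration decreases the squared residual by at least $2\nu$. On the other hand, (24) gives

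$$\|\mathbf r_t\|^2\ge\|\mathbf P_{T_t\cup S}^\perp\mathbf n\|^2\ge\|\mathbf n\|^2-\nu(t+K).$$

If $t>t_0$, we deduce $2(t-t_0)\le t+2K$. In all cases, $t\le2t_0+2K\le Ct_*$.

At the stopping index, either $\mathbf r_t=\mathbf 0$ or (10) holds. By Theorem 1, $\|\mathbf P_{T_t\cup S}\,\mathbf r_t\|^2\le C\nu(L+t)$ in both cases. The vector $\hat{\mathbf f}-\mathbf f=\mathbf n-\mathbf r_t$ lies in the range of $\mathbf P_{T_t\cup S}$, so

$$\|\hat{\mathbf f}-\mathbf f\|^2\le2\|\mathbf P_{T_t\cup S}\,\mathbf n\|^2+2\|\mathbf P_{T_t\cup S}\,\mathbf r_t\|^2\le C\nu\,t_*.\qquad\square$$
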